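# The Generic Inefficiency of Causal Fairness: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal fairness criteria can conflict with the goals of the people who adopt them. The main theorem of Corbett-Davies, Gaebler, Nilforoshan, Shroff, and Goel (2023) states that, for almost every distribution, any feasible policy satisfying counterfactual equalized odds, conditional principal fairness, or path-specific fairness is strongly Pareto dominated. Here we give a short, self-contained proof. For the first two criteria, we swap outcome labels between accepted and rejected individuals in a single group. For the third, we count dimensions. We also show that the published statement is false in two degenerate situations, and we repair it. Our argument needs no hypothesis on the covariates conditioned on in path-specific fairness, so it also covers counterfactual fairness.

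## 1. Introduction

Colleges, lenders, and hospitals that allocate scarce resources by algorithm are often asked to meet a mathematical definition of fairness. Consider an admissions committee whose members rank applicants the same way within each demographic group, but disagree about how to divide seats between groups. According to Theorem 17 of Corbett-Davies et al. (2023), three prominent causal definitions of fairness almost always confine this committee to policies that its members would unanimously replace.

The published proof rests on some twenty auxiliary results. It estimates how conditional expectations vary with the underlying measure, constructs measures of maximal support, and combines two families of perturbations in a case analysis. It treats one criterion in detail and then describes modifications for the other two.

We give a considerably shorter argument for all three. Section 2 fixes the setting. Section 3 states the theorem, explains the idea of the proof, and describes two corrections that the published statement requires. Complete proofs are in the appendices.

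*Contributions.* First, we prove the theorem from one exchange argument and two short lemmas, using only textbook measure theory. The main simplification is a perturbation that preserves both the distribution of the covariates and the joint distribution of groups and outcomes. Second, we remove the restrictions on the conditioning covariates in path-specific fairness. Third, we give counterexamples to the second and third parts of the theorem as printed. For the second part, we find the necessary and sufficient condition that is missing. For the third, we prove the claim unconditionally for threshold policies, which are the policies the original proof examines, and for all policies under an overlap condition.

The closest earlier work is the source paper and its precursor (Nilforoshan et al., 2022), which give essentially the same proof. We know of no other. From them we take the reduction to threshold policies, the use of finite-dimensional perturbations and of a reference measure with large support, the comparison of thresholds through the budget, and the intuition that constraints outnumber thresholds. The reduction is a Neyman–Pearson argument, used in this area by Corbett-Davies et al. (2017). Hardt et al. (2016) observed that thresholds achieve equalized odds only where the groups' ROC curves meet. Our swap is the familiar margin-preserving move on contingency tables (cf. Diaconis and Sturmfels, 1998), and dimension counts are a standard way to prove prevalence (cf. Sauer et al., 1991).

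## 2. Mathematical Setting

### 2.1 Decisions and Definitions of Fairness

An individual has covariates $X$ in a Borel set $\mathcal X\subseteq\mathbb R^n$, a group $A=\alpha(X)$ in a finite set $\mathcal A$ of size $k\ge2$, and reduced covariates $W=\omega(X)$. The potential outcomes $Y(0),Y(1)$ lie in a set $\mathcal Y\subseteq\mathbb R$ with at least two elements. All sets and maps are Borel. We write $\mathbb E[f;G]$ for $\mathbb E[f\mathbf 1_G]$.

A policy $d:\mathcal X\to[0,1]$ makes the decision $D=1$ with probability $d(X)$, using independent randomness. It is *feasible* if $\mathbb E[d(X)]\le b$. As in Section 4 of the source paper, the budget satisfies $0<b<1$. In the admissions example, $D$ is admission and $Y(1)$ is graduation if admitted.

For $c\in\mathcal A$, we write $X_c$ for the counterfactual covariates $X_{\Pi,A,c}$, obtained by changing one's group to $c$ along a fixed collection $\Pi$ of causal paths. In particular, $X=X_A$.

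**Definition 1.** A policy satisfies

- *counterfactual equalized odds* if $D\perp\!\!\!\perp A\mid Y(1)$;
- *conditional principal fairness* if $D\perp\!\!\!\perp A\mid Y(0),Y(1),W$;
- *path-specific fairness* if $\mathbb E[d(X_c)\mid W]=\mathbb E[d(X)\mid W]$ for all $c\in\mathcal A$.

Counterfactual fairness is the case of the last criterion in which $W=X$ and $\Pi$ contains all paths.

### 2.2 Utility and Pareto Dominance

A utility is a function $v:\mathcal X\to\mathbb R$, and we put $v(d)=\mathbb E[d(X)v(X)]$. If $v(X)$ is not integrable, $v(d')>v(d)$ means $\mathbb E[(d'(X)-d(X))v(X)]>0$.

**Definition 2.** A set $\mathcal U$ of utilities is *consistent modulo $\alpha$* if its members have the same sign at each point and induce the same ordering on each group $\alpha^{-1}(a)$. A policy $d$ is *strongly Pareto dominated* if some feasible $d'$ has $v(d')>v(d)$ for every $v\in\mathcal U$.

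Throughout, we fix a consistent set $\mathcal U$ and one member $u\in\mathcal U$. A *multiple-threshold policy* equals $1$ where $u$ is above a group-specific threshold and $0$ where $u$ is below it. By consistency, this class does not depend on the choice of $u$.

### 2.3 Almost Every Distribution

The three criteria concern distributions on
$$\mathcal X\times\mathcal Y,\qquad \mathcal X\times\mathcal Y^2,\qquad \mathcal A\times\prod_{c\in\mathcal A}\mathcal X_c,$$
respectively. In the last case, $X$ is defined to be $X_A$. The appendix of the source paper takes $\mathcal X_c=\mathcal X$, while its main text takes $\mathcal X_c=\alpha^{-1}(c)$. Our proof applies under either convention.

**Definition 3.** A distribution on $\mathcal X$, or on one of the first two spaces, is *fine* if $v(X)$ has a density for every $v\in\mathcal U$. A distribution on the third space is *fine* if $(v(X_c))_{c\in\mathcal A}$ has a joint density for every $v\in\mathcal U$. A subset of $\mathcal X$ is *attainable* if some fine distribution on $\mathcal X$ gives it positive probability.

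Let $\mathbf Q$ be the set of fine distributions on the relevant space. It is a closed convex subset of the Banach space of finite signed measures under the total variation norm. Fineness is preserved by countable mixtures and by conditioning on events of positive probability. On the third space, fineness implies that $X$ and every $X_c$ have fine laws, and a product distribution is fine whenever every $X_c$ has a fine law.

**Definition 4** (Anderson and Zame, 2001). A universally measurable set $E\subseteq\mathbf Q$ is *shy* if, for all $\mu_0\in\mathbf Q$ and $\delta\in(0,1]$, some Borel probability measure carried by a compact subset of $(1-\delta)\mu_0+\delta\mathbf Q$ vanishes on every translate of $E$. Subsets of shy sets are also shy. A property holds for *almost every* distribution if it fails only on a shy set.

Anderson and Zame also require the compact set to lie in a prescribed neighborhood of $\mu_0$. Since $\mathbf Q$ is bounded and convex, this is achieved by decreasing $\delta$.

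## 3. Fairness Constraints and Pareto Dominance

### 3.1 Threshold Rules and the Main Theorem

For $t\in T=[0,\infty]^{\mathcal A}$, let $d_t(x)=\mathbf 1\{u(x)>t_{\alpha(x)}\}$. Let
$$B(\mu)=\min\{b,\ \Pr\nolimits_\mu(u(X)>0)\}$$
be the amount of the budget that is worth spending. The following reduction appears in the source paper. We give a one-paragraph proof in Appendix A.

**Proposition 5.** *Let $\mu\in\mathbf Q$. If $d$ is feasible and not strongly Pareto dominated, then $d(X)=d_t(X)$ a.s. for some $t\in T$ with $\mathbb E_\mu[d_t(X)]=B(\mu)$. If $B(\mu)<b$, one may take $t=0$.*

We say that a distribution of $A$ and the counterfactuals has *overlap* if the law of every $X_c$ is absolutely continuous with respect to the law of $X$.

**Theorem 6.** *Suppose $\mathcal U$ is consistent modulo $\alpha$ and $\{\alpha=a,\ u>0\}$ is attainable for every $a\in\mathcal A$.*

1. *For almost every fine distribution of $X$ and $Y(1)$, every feasible policy satisfying counterfactual equalized odds is strongly Pareto dominated.*

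2. *Suppose $\omega$ has finite image and $\{\alpha=a,\ \omega=w\}$ is attainable for every $a$ and every $w$ in that image. Suppose also that*

   (C) *if $\{u<0\}$ is attainable, then for some $w$ both $\{\omega=w,\ u<0\}$ and $\{\omega=w,\ u>0\}$ are attainable.*

   *Then, for almost every fine distribution of $X$, $Y(0)$, and $Y(1)$, every feasible policy satisfying conditional principal fairness is strongly Pareto dominated.*

3. *Let $\omega$ be arbitrary. For almost every fine distribution of $A$ and $(X_c)_{c\in\mathcal A}$, every feasible multiple-threshold policy satisfying path-specific fairness is strongly Pareto dominated, and, if the distribution has overlap, so is every other feasible policy satisfying it. If some fine distribution on $\mathcal X$ dominates all the others in the sense of absolute continuity, then almost every distribution has overlap.*

The proof is in Appendix B. For the idea behind the first two parts, suppose the committee has a fair threshold policy. Within one group, relabel some admitted non-graduates as graduates, and equally many rejected graduates as non-graduates. That group's admission rate rises among graduates and falls among non-graduates.

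Now try to restore fairness. If the group's threshold stays put or falls, every other group's threshold must fall to match its rate among graduates, and the budget is overspent. If its threshold rises, every other threshold must rise to match its rate among non-graduates, and seats are wasted. So no adjustment works.

For the third part, average the fairness condition over $W$. When the budget binds, the $k+1$ numbers $\mathbb E[d_t(X)]$ and $\mathbb E[d_t(X_c)]$ must all equal $b$. There are only $k$ thresholds, and the vectors they can produce form a null set in $\mathbb R^{k+1}$.

### 3.2 The Problem of Degenerate Cases

Part 1 is exactly the published statement. Part 2 is the published statement with (C) added. The published version of part 3 assumes that $\omega$ has finite image and that two of its values are attainable in every group. We need neither assumption, but the published version does not mention overlap. The next result, proved in Appendix C, shows that neither of our qualifications can be deleted.

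**Proposition 7.**

*(a) Under the other hypotheses of part 2, the conclusion of part 2 is false whenever (C) fails.*

*(b) There is an example satisfying the published hypotheses of part 3 in which a non-shy set of distributions admits a feasible, utility-maximizing policy satisfying path-specific fairness.*

Condition (C) fails, for instance, if $\mathcal X=\mathcal A\times(-1,1)$, $u(a,s)=s$, and $\omega(a,s)=\mathbf 1\{s>0\}$. It holds automatically when utilities are nonnegative or $W$ is constant.

The difficulty in (b) is that Proposition 5 determines $d$ only up to null sets of the law of $X$, whereas path-specific fairness evaluates $d$ at $X_c$. The original proof passes to the threshold policy without addressing this point.

The difficulty disappears whenever all fine distributions on $\mathcal X$ have densities with respect to one $\sigma$-finite measure. Such a family is dominated by a countable mixture of its members (Halmos and Savage, 1949), so the last sentence of part 3 gives the published conclusion for all policies. This covers the admissions example in which $X$ consists of a group and a test score, and utility increases strictly with the score. For richer covariates, one can include a density requirement on each covariate vector in the definition of fineness, and our proof is unchanged. We do not classify the remaining covariate spaces on which the unqualified statement holds.

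## 4. Conclusion

The conflict between causal fairness and efficiency has two elementary sources. Thresholds move a group's acceptance rates for all outcomes in the same direction, while a small change in the data can move them in opposite directions. And $k$ thresholds almost never solve $k+1$ equations. The exceptions we identify are degenerate, and they leave the substantive message of Corbett-Davies et al. (2023) intact.

## Appendix A. Proof of Proposition 5

Put $d^+=d\cdot\mathbf 1\{u>0\}$. Since $\mathbb E[d^+(X)]\le B(\mu)\le\Pr(u(X)>0)$, there are numbers $q_a$ with sum $B(\mu)$ such that
$$\mathbb E[d^+(X);\alpha(X)=a]\le q_a\le\Pr(\alpha(X)=a,\ u(X)>0).$$
Because $u(X)$ has no atoms, some $t\in T$ satisfies $\mathbb E[d_t(X);\alpha(X)=a]=q_a$ for all $a$. If $B(\mu)<b$, every $q_a$ equals its upper bound, and we take $t=0$. The policy $d_t$ is feasible. Now let $v\in\mathcal U$. Since $v$ has the sign of $u$, and $u(X)\ne0$ a.s., we have $v(d)\le v(d^+)$, strictly unless $d=d^+$ a.s. Within group $a$, passing from $d^+$ to $d_t$ removes some mass of positive decisions from $\{0<u\le t_a\}$ and adds at least as much to $\{u>t_a\}$. By consistency, $v$ is positive on both sets, and each of its values on the second exceeds each of its values on the first. Hence $v(d^+)\le v(d_t)$, strictly unless $d^+=d_t$ a.s. Thus $d_t$ strongly Pareto dominates $d$ unless the two agree a.s. ∎

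## Appendix B. Prevalence and the Proof of Theorem 6

### B.1 Thin Sets

Call a Borel set $E\subseteq\mathbf Q$ *thin* if there are directions $\sigma_1,\dots,\sigma_m\in\mathbf Q-\mathbf Q$ such that
$$\Big\{\beta\in\mathbb R^m:\mu+\sum_i\beta_i\sigma_i\in E\Big\}$$
is Lebesgue null for every $\mu\in E$. The same then holds for every signed measure $\mu$, since the displayed set is either empty or a translate of one based at a point of $E$.

The first lemma is standard (Hunt et al., 1992; Anderson and Zame, 2001). We include its proof.

**Lemma 8.** *A countable union of thin sets is shy.*

*Proof.* List the directions of all the sets in one infinite sequence, repeating sets if necessary. Write $\sigma_i=\nu_i-\nu_i'$ with $\nu_i,\nu_i'\in\mathbf Q$. The map
$$\theta\mapsto(1-\delta)\mu_0+\delta\sum_{i\ge1}2^{-i}(\nu_i'+\theta_i\sigma_i)$$
is continuous from the compact cube $[0,1]^{\mathbb N}$ into $(1-\delta)\mu_0+\delta\mathbf Q$. Let $P$ be its law when the $\theta_i$ are independent and uniform. Given a translate of one of the thin sets, condition on all the $\theta_i$ except those attached to that set. The conditional probability of the translate is zero, so its $P$-measure is zero by Fubini's theorem. Summing over the sets completes the proof. ∎

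**Lemma 9.** *For $\pi\in\mathbf Q$, the set $\mathbf Q_\pi=\{\mu\in\mathbf Q:\pi\ll\mu\}$ has thin complement in $\mathbf Q$.*

*Proof.* Let $f_\mu$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\pi$. Then $\mu\in\mathbf Q_\pi$ exactly when $\lim_n\int e^{-nf_\mu}\,d\pi=0$. Each integral is continuous in $\mu$, so $\mathbf Q_\pi$ is Borel.

Let $r$ be a median of $u(X)$ under $\pi$, and put $\sigma=\pi(\,\cdot\mid u(X)>r)-\pi(\,\cdot\mid u(X)\le r)$. If both $\mu\pm\varepsilon\sigma$ lie in $\mathbf Q$ for some $\varepsilon>0$, then $\mu\ge\varepsilon|\sigma|=2\varepsilon\pi$. A line in direction $\sigma$ meets $\mathbf Q$ in an interval, and so only the endpoints of that interval can lie outside $\mathbf Q_\pi$. ∎

One observation handles all remaining questions of measurability. For any event $G$, the map $(\mu,t)\mapsto\mathbb E_\mu[d_t(X);G]$ is continuous on $\mathbf Q\times T$. Indeed, it is $1$-Lipschitz in $\mu$, and it is continuous in $t$ because $u(X)$ has no atoms. The same holds with $X_c$ in place of $X$. Since $T$ is compact, any closed condition on $(\mu,t)$ holds for some $t$ on a closed set of $\mu$.

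### B.2 Test Distributions

A *slab* is a set $\{\alpha=a,\ \omega=w,\ u\in I\}$, where $I$ is an interval. In parts 1 and 3, we omit the condition on $\omega$. For each attainable slab whose interval has rational endpoints, fix a fine distribution concentrated on it. We call these countably many distributions *test distributions*. Since $u$ has no atoms under a fine distribution, every attainable slab contains an attainable slab with rational endpoints. Hence
$$\text{every attainable slab carries a test distribution.}\tag{1}$$

Let $\lambda$ be a mixture of all the test distributions with positive weights. If some fine distribution on $\mathcal X$ dominates all the others, include it in the mixture. By (1), $\lambda$ gives positive probability to every attainable slab.

### B.3 Counterfactual Equalized Odds and Conditional Principal Fairness

We prove parts 1 and 2 together. In part 1, let $Z=Y(1)$ and take $\omega$ constant, so that the hypotheses of part 2 hold. In part 2, let $Z=(Y(0),Y(1))$. Fix distinct possible values $z_0,z_1$ of $Z$, and put $\pi=\lambda\otimes\frac12(\delta_{z_0}+\delta_{z_1})$.

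By Lemma 9, we may restrict attention to $\mu\in\mathbf Q_\pi$. We also discard, for each of the finitely many sets $\Gamma$ of values of $\omega$, the closed set on which $\Pr_\mu(W\in\Gamma)=b$. This set is thin. Indeed, if it contains some $\nu'$, take $\nu\in\mathbf Q$ under which $W$ is constant. Then $\Pr_\nu(W\in\Gamma)\ne b$, so each line in direction $\nu-\nu'$ meets the set at most once.

The acceptance rates
$$p_{c,w,i}(\mu,t)=\mathbb E_\mu[d_t(X)\mid A=c,\ W=w,\ Z=z_i]$$
are well defined and continuous on $\mathbf Q_\pi\times T$. Suppose the conclusion fails at a distribution $\mu$ that we have not discarded. Proposition 5 and fairness give $t\in T$ such that
$$\mathbb E_\mu[d_t(X)]=B(\mu),\qquad p_{c,w,i}(\mu,t)\text{ does not depend on }c\text{, for each }w,i.\tag{2}$$

*Finding accepted and rejected individuals to swap.* We claim that $d_t(X)$ takes both values with positive probability on some event $\{A=a,\ W=w\}$. Otherwise, (2) gives $d_t(X)=\mathbf 1\{W\in\Gamma\}$ a.s. for some $\Gamma$. Then $B(\mu)=\Pr_\mu(W\in\Gamma)\ne b$, so $\Pr_\mu(u(X)>0)<b<1$ and $t=0$. Thus $\{u<0\}$ is attainable, and the sign of $u(X)$ is a.s. determined by $W$. This contradicts (C), because $\mu$ gives positive probability to every attainable slab.

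By the claim and (1), there are test distributions $\nu^+,\nu^-$ on a common set $\{\alpha=a,\ \omega=w\}$ with
$$\mathbb E_{\nu^+}[d_t]=1,\qquad\mathbb E_{\nu^-}[d_t]=0.\tag{3}$$
There are countably many choices of $(a,w,\nu^+,\nu^-)$. Fix one, and let $E$ be the set of $\mu\in\mathbf Q_\pi$ for which some $t$ satisfies (2) and (3). It is relatively closed in $\mathbf Q_\pi$, hence Borel. By Lemma 8, it suffices to show that $E$ is thin.

*The swap.* Let
$$\sigma=\tfrac12(\nu^+-\nu^-)\otimes(\delta_{z_1}-\delta_{z_0})\in\mathbf Q-\mathbf Q.$$
Adding a multiple of $\sigma$ preserves the law of $X$, the law of $(A,W,Z)$, and the measure outside group $a$.

Suppose that $\mu$ and $\mu'=\mu+\beta\sigma$ both lie in $E$, with thresholds $t$ and $t'$, and that $\beta\neq0$. Exchanging their roles if necessary, assume $t'_a\le t_a$. Take $i=1$ if $\beta>0$ and $i=0$ otherwise. On the event $\{Z=z_i\}$, the perturbation moves mass $|\beta|/2$ from $\nu^-$ to $\nu^+$. By (3),
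$$p_{a,w,i}(\mu',t')\ge p_{a,w,i}(\mu',t)>p_{a,w,i}(\mu,t).$$
For every $c\ne a$, condition (2) now gives
$$p_{c,w,i}(\mu,t')=p_{c,w,i}(\mu',t')>p_{c,w,i}(\mu,t),$$
and so $t'_c<t_c$. Thus $d_{t'}\ge d_t$ everywhere. Since $k\ge2$, the last display also shows that $d_{t'}>d_t$ with positive $\mu$-probability. As $X$ has the same law under $\mu$ and $\mu'$,
$$B(\mu)=B(\mu')=\mathbb E_\mu[d_{t'}(X)]>\mathbb E_\mu[d_t(X)]=B(\mu),$$
a contradiction. Each line in direction $\sigma$ therefore meets $E$ at most once, and $E$ is thin. ∎

### B.4 Path-Specific Fairness

Let $\pi$ be the product distribution with $A$ uniform and $X_c\sim\lambda(\,\cdot\mid\alpha=c)$. By Lemma 9, we may restrict attention to $\mu\in\mathbf Q_\pi$. For such $\mu$, the law of $X$ dominates $\lambda$. If $\lambda$ dominates every fine distribution on $\mathcal X$, then $\mu$ has overlap. This proves the last sentence of part 3.

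*Reduction to $k+1$ equations.* Let $d$ be feasible, path-specifically fair, and not strongly Pareto dominated, and take $t$ from Proposition 5. In both cases covered by the theorem, $d(X_c)=d_t(X_c)$ a.s. for every $c$. Under overlap this is immediate. If instead $d$ is a multiple-threshold policy, then $\{d\ne d_t\}$ is a finite union of slabs, up to finitely many level sets of $u$. These slabs are null for the law of $X$, hence for $\lambda$. They are therefore unattainable, and so null for the law of $X_c$.

Define
$$F(\mu,t)=\Big(\mathbb E_\mu[d_t(X)],\ \big(\mathbb E_\mu[d_t(X_c)]\big)_{c\in\mathcal A}\Big)\in\mathbb R^{k+1}.$$
Averaging the fairness condition over $W$ gives $F(\mu,t)=B(\mu)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Consequently,
$$F(\mu,t)=b\mathbf 1,\qquad\text{or else}\qquad t=0\ \text{ and }\ F(\mu,0)\in\mathbb R\mathbf 1.\tag{4}$$
Since $\lambda(u>0)>0$ and $b<1$, we have $0<B(\mu)<1$. Each $d_t(X_c)$ thus takes both values with positive probability. By (1), there are test distributions $\nu_c^\pm$ on $\mathcal X_c$ with
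$$\mathbb E_{\nu_c^+}[d_t]=1,\qquad\mathbb E_{\nu_c^-}[d_t]=0\qquad\text{for all }c.\tag{5}$$
Fix one of the countably many choices of $(\nu_c^\pm)_{c\in\mathcal A}$. Let $E$ be the closed set of $\mu\in\mathbf Q$ for which some $t$ satisfies (4) and (5). By Lemma 8, it suffices to show that $E$ is thin.

*The dimension count.* Consider the following product distributions in $\mathbf Q$, each with $A$ constant.

- Under $\rho^+$, every $X_c$ has law $\nu_c^+$. Under $\rho^-$, every $X_c$ has law $\nu_c^-$.
- Under $\rho_c$, we have $A\ne c$, $X_c\sim\nu_c^+$, and $X_{c'}\sim\nu_{c'}^-$ for $c'\ne c$.

For every $t$ satisfying (5),
$$F(\rho^+,t)=\mathbf 1,\qquad F(\rho^-,t)=0,\qquad F(\rho_c,t)=e_c,$$
where $e_c$ is the coordinate vector belonging to $X_c$. The linear map $L\beta=\beta_+\mathbf 1+\sum_c\beta_ce_c$ on $\mathbb R^{k+1}$ is invertible. Fix $\mu\in E$. If
$$\mu+\beta_+(\rho^+-\rho^-)+\sum_c\beta_c(\rho_c-\rho^-)\in E,$$
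then (4) and the linearity of $F$ in its first argument give
$$L\beta\in\big(b\mathbf 1-F(\mu,T)\big)\cup\big(\mathbb R\mathbf 1-F(\mu,0)\big).$$
The second set is a line, so it remains to show that $F(\mu,T)$ is Lebesgue null.

Put $H_a(s)=\sum_c\Pr_\mu(\alpha(X_c)=a,\ u(X_c)>s)\in[0,k]$. Since $X$ is always one of the $X_c$,
$$\|F(\mu,t)-F(\mu,t')\|_\infty\le\sum_c\mathbb E_\mu|d_t(X_c)-d_{t'}(X_c)|=\sum_a|H_a(t_a)-H_a(t'_a)|.$$
Divide $[0,k]^{\mathcal A}$ into $N^k$ equal cubes, and sort the points $t\in T$ by the cube containing $(H_a(t_a))_a$. This covers $F(\mu,T)$ by $N^k$ cubes in $\mathbb R^{k+1}$ of side $k^2/N$. Their total volume is $k^{2k+2}/N$, which tends to zero. Hence $E$ is thin, and the proof of Theorem 6 is complete. ∎

## Appendix C. Proof of Proposition 7

*Part (a).* If (C) fails, then under every $\mu\in\mathbf Q$ the decision $d_0(X)=\mathbf 1\{u(X)>0\}$ is a.s. a function of $W$. It therefore satisfies conditional principal fairness. On the relatively open set $\{\mu:\Pr_\mu(u(X)>0)<b\}$, it is also feasible and maximizes every utility. This set is nonempty because $\{u<0\}$ is attainable. It thus contains $(1-\delta)\mu_0+\delta\mathbf Q$ for some $\mu_0$ and $\delta$, and so is not shy.

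*Part (b).* Let $\mathcal X=\{0,1\}^2\times(-1,1)\times[0,1]$. For $x=(a,w,s,r)$, put $\alpha(x)=a$, $\omega(x)=w$, and $u(x)=s$. Take $\mathcal U=\{u\}$ and $b=3/4$. The uniform distribution on $\mathcal X$ verifies the published hypotheses.

Let $K\subseteq\mathbf Q$ be compact. We can choose $r_*\in(0,1]$ such that, under every $\nu\in K$, almost surely neither $X_0$ nor $X_1$ has last coordinate $r_*$. Indeed, a countable dense subset of $K$ rules out only countably many values, and the property passes to limits in total variation.

Define $\mu_*\in\mathbf Q$ as follows. Let $A$ and $W$ be fair coins and let $S_0,S_1$ be uniform on $(-1,1)$, all independent. Set
$$X_c=(c,\ W,\ S_c,\ r_*\mathbf 1\{c\ne A\}).$$
Given $\nu\in K$, let $\mu=\frac89\mu_*+\frac19\nu$ and $g_{c,w}=\mathbb E_\nu[d_0(X_c)-d_0(X);W=w]\in[-1,1]$. Consider the policy
$$d(a,w,s,r)=\begin{cases}(1-g_{a,w})/2,&r=r_*,\\ \mathbf 1\{s>0\},&r\ne r_*.\end{cases}$$
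Under $\mu$, we have $d(X)=d_0(X)$ a.s. and $\mathbb E_\mu[d(X)]\le5/9<b$. So $d$ is feasible and maximizes utility. It also satisfies path-specific fairness, since for all $c$ and $w$,
$$\mathbb E_\mu[d(X_c)-d(X);W=w]=\frac89\cdot\frac14\Big(\frac{1-g_{c,w}}2-\frac12\Big)+\frac19g_{c,w}=0.$$

The exceptional set therefore contains $\frac89\mu_*+\frac19K$. As $K$ was arbitrary, every compact subset of $\frac89\mu_0+\frac19\mathbf Q$ lies in a translate of the exceptional set. By Definition 4, that set is not shy. ∎
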